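\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\wbar}{\overline{w}}
\newcommand{\LIN}{\mathsf{LIN}}
\newcommand{\FB}{\mathsf{FB}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Ber}{Ber}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Log-Supermodularity and the Distributional Robustness\\ of Linear Contracts in Teams}
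\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A principal who knows only the mean output of each task can do no better, in the worst case, than to offer a linear contract to a single agent with convex costs (Zuo, 2026). We determine which production functions preserve this conclusion when many agents work in overlapping teams. Outputs are bounded, agents have limited liability and strictly convex costs, and mean output is increasing and concave in each agent's effort. The principal selects the equilibrium, and nature may choose any output distributions with the right means.

The answer is log-supermodularity. If every task's mean output is log-supermodular and stays strictly between the output bounds, linear contracts are max-min optimal for any number of agents and tasks. The proof factors the signal into independent parts, lets each agent concavify his own part, and takes a fixed point. Conversely, from every smooth production function with positive marginal products that is not log-supermodular, we build a team in which indexed options beat all affine contracts, under every compatible distribution and in every equilibrium. For CES production the dividing line is Cobb--Douglas. The loss from linearity can be total: in a family of teams with redundant efforts and rare failures, affine contracts earn nothing, while pairwise tournaments guarantee all but an exponentially small fraction of the first-best surplus.
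\end{abstract}

\section{Introduction}

Most workers serve on several projects, each shared with a different group of colleagues. A firm could make each worker's pay an intricate function of the results of all projects. It could also just pay a fixed rate per unit of each project's output. When is the simple scheme the right one?

Robust contract design answers such questions by asking what a contract guarantees to a principal with limited knowledge \citep{carroll2015}. In the distributional version, she knows expected outcomes and nothing else about their distribution. \citet{dutting2019} introduced this model and established the robustness of linear contracts for one agent and a scalar outcome. \citet{zuo2026} proved it for one agent with convex costs and many tasks. His argument is concavification: nature maximizes the agent's expected pay at each effort level, pay becomes concave in effort, and a supporting hyperplane yields a linear contract that is at least as good.

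That argument stops at one agent. All members of an organization are paid on the same signal, and a distribution that maximizes one agent's pay may minimize another's. The robustness result for teams in \citet{zuo2026} concerns a scalar output and equilibria that survive under all distributions. It leaves open whether linear contracts solve the principal's max-min problem. We show that this depends on the production function, and we find the exact condition.

\subsection{Our Setting and Results}

There are $n$ agents and $d$ tasks. Each agent divides effort among his tasks at a strictly convex cost. Task $j$ yields an output in $[0,1]$, whose mean $f_j\in(0,1)$ is nondecreasing and concave in each agent's effort on that task. The principal knows these means. She offers nonnegative contracts, which may depend on all outputs. Nature then picks a joint output distribution for each effort profile, and the agents play the equilibrium that the principal prefers.

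\paragraph{Linear contracts are optimal under log-supermodularity.}
If every $f_j$ is log-supermodular, a profile of linear contracts is max-min optimal (Theorem~\ref{thm:main}). The comparison holds agent by agent. Against any contracts, nature can ensure that the equilibrium efforts are also induced by linear contracts under which no agent is paid more. There is no restriction on how teams overlap.

\paragraph{The factorization approach.}
We write the signal as a coordinatewise product of independent random vectors, one for each agent and one residual. Each agent is then allowed to choose the distribution of his own factor, subject to its mean. Every agent's pay is thereby concavified at once. Log-supermodularity guarantees that the residual factor exists, and Kakutani's theorem supplies efforts and factors that are mutually consistent.

\paragraph{Log-supermodularity is necessary.}
Take any positive $C^2$ production function with positive, nonincreasing marginal products. Linear contracts are max-min optimal in every team built from it if and only if it is log-supermodular (Theorem~\ref{thm:converse}). Ordinary complementarity is therefore not enough. When the condition fails, linear contracts are beaten in a team with identical tasks, additive costs and a principal who values expected output. That team is large, and its efforts are confined to a narrow range in which mean output is close to its upper bound.

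\paragraph{The loss can be total.}
The gain in the general construction is small, but under strong substitution it need not be. We give teams with $2m$ agents, $2^m$ tasks and rare failures in which no affine profile earns a positive payoff. In the same teams, paying each agent for his lead over one rival guarantees a $1-e^{-\Omega(m)}$ fraction of the first-best surplus (Theorem~\ref{thm:tournament}).

\subsection{Related Work}

\paragraph{Robust contracts.}
The closest work is \citet{zuo2026}, from which we take the ambiguity model and the idea of a self-inducing action. Our model combines his multitask and team settings, which go back to \citet{holmstrom1991} and \citet{holmstrom1982}. The observation that an agent who controls the noise effectively faces a concave or linear pay schedule appears in \citet{diamond1998} and \citet{barron2020}.

Robust contracts for several agents have mainly been studied when action sets are unknown. There, \citet{dai2022} show that contracts should align the agents' interests and that a linear contract is optimal. \citet{kambhampati2024} finds that joint performance evaluation is optimal for independent agents in symmetric binary environments. In our model, contracts that set agents against each other can do strictly better than linear ones.

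\paragraph{Bundling and relative performance.}
When the joint distribution is known, bundling tasks lowers an agent's rent \citep{laux2001}. \citet{saig2026} quantify this gain for one agent with binary efforts, and they name uncertainty about dependence as a direction for future work. With binary outcomes, our principal knows all marginals and no correlations. Theorem~\ref{thm:main} is then a moral hazard counterpart, for continuous efforts, of the separation theorem of \citet{carroll2017} for screening. Tournaments \citep{lazear1981} are classically justified by common shocks \citep{green1983}, whereas our guarantees hold for every correlation structure. \citet{alon2025} study many agents and projects, with each agent on at most one project.

\paragraph{Techniques.}
Our product of independent factors has the form of the O-ring model of \citet{kremer1993} and the AND technology of \citet{babaioff2006}. Here it is a construction for nature, and production itself need not be multiplicative. Theorem~\ref{thm:tournament} uses a version of the OR technology from the latter paper, and an estimate that is a form of the level-one inequality \citep{odonnell2014}. We remove unwanted equilibria with an integer game, a device from implementation theory \citep{maskin1999}.

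\subsection{Paper organization}

Section~\ref{sec:model} describes the model. Section~\ref{sec:robust} proves optimality of linear contracts under log-supermodularity. Section~\ref{sec:beyond} treats other production functions. The remaining proofs are in the appendix.

\section{Multitask Team Production}
\label{sec:model}

All parties are risk neutral. Agent $i\in[n]$ chooses an effort vector $a_i\in\A_i\subset\R_+^d$. The set $\A_i\neq\{0\}$ is compact, convex and downward closed in each coordinate. Let $\bar a_{ij}$ be the largest effort he can put into task $j$; it is zero if he is not on that task. His cost $c_i:\A_i\to\R_+$ is continuous, strictly increasing and strictly convex.

The signal is the vector of outputs $x\in\X$, where $\X$ is a Borel set with $\{0,1\}^d\subseteq\X\subseteq[0,1]^d$. The mean of $x_j$ is $f_j(a_{1j},\dots,a_{nj})$, where
\[
f_j:\prod_{i}[0,\bar a_{ij}]\to(0,1)
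\]
is continuous, nondecreasing, and concave in each argument separately. We abbreviate this mean to $f_j(a)$ and write $f(a)$ for the vector of means. A function $g$ on a box is \emph{log-supermodular} if $g(y\vee y')\,g(y\wedge y')\ge g(y)\,g(y')$ for all $y,y'$. For positive $C^2$ functions this says that $\partial_{k}\partial_{\ell}\log g\ge0$ whenever $k\ne\ell$.

\begin{definition}[Compatible Distributions]
A Borel mapping $F$ from effort profiles to distributions on $\X$ is \emph{compatible} if $F(a)$ has mean $f(a)$ for every $a$.
\end{definition}

The interaction has three stages.
\begin{enumerate}
\item The principal offers a profile $w$ of bounded Borel contracts $w_i:\X\to\R_+$.
\item Nature chooses a compatible $F$, which the agents observe.
\item The agents play a Nash equilibrium, possibly mixed, of the game with payoffs $\E_{x\sim F(a)}[w_i(x)]-c_i(a_i)$.
\end{enumerate}
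The principal receives $u(a)-\sum_i w_i(x)$, where $u$ is any continuous function. Let $V_P(w;F)$ be the supremum of her expected payoff over equilibria. This is the selection rule of \citet{kambhampati2024}, and it extends the usual tie-breaking rule for one agent. Her worst-case payoff is
\[
V_P(w)=\inf\{V_P(w;F): F\text{ is compatible and admits an equilibrium}\}.
\]
The set is not empty. Let $\Ber(y)$ be the product distribution on $\{0,1\}^d$ with mean $y$. Under $F(a)=\Ber(f(a))$ payoffs are continuous, and a game with compact metric action sets and continuous payoffs has a mixed equilibrium \citep{glicksberg1952}.

\paragraph{Linear and Affine Contracts}
A \emph{linear contract} pays $\ip{\phi_i}{x}$ with $\phi_i\in\R_+^d$. An \emph{affine contract} is any affine function that is nonnegative on $\X$; its slopes may be negative. Under such contracts the agents' game does not depend on $F$. Our benchmarks are
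\[
V^*_{\LIN}=\sup_{\phi\text{ linear}}V_P(\phi),\qquad V^*_{\FB}=\max_a\Big\{u(a)-\sum_i c_i(a_i)\Big\}.
\]
We call a pure equilibrium $a$ under $(w,F)$ \emph{linearly matched} if $a$ is also an equilibrium under some linear profile $\phi$ with $\ip{\phi_i}{f(a)}\le\E_{F(a)}[w_i]$ for every $i$.

\section{Robustness of Linear Contracts in Teams}
\label{sec:robust}

Let $M_{ij}(a_{-i})$ be the mean output of task $j$ when agent $i$ exerts $\bar a_{ij}$ on it and the others follow $a_{-i}$. The proof needs only the following \emph{product condition}:
\begin{equation}\label{eq:product}
r_j(a):=f_j(a)\prod_{i=1}^n\frac{M_{ij}(a_{-i})}{f_j(a)}\le 1\qquad\text{for all $j$ and $a$.}
\end{equation}
Log-supermodularity implies it. Raise the agents' efforts on task $j$ to their maxima, one agent at a time. The step of agent $i$ multiplies mean output by at least $M_{ij}(a_{-i})/f_j(a)$. Hence $r_j(a)\le f_j(\bar a_{1j},\dots,\bar a_{nj})\le1$.

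\begin{theorem}[Robustness of Linear Contracts in Teams]\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that every $f_j$ is log-supermodular, or more generally that \eqref{eq:product} holds. For every contract profile $w$ there is a compatible $F$ under which an equilibrium exists and every equilibrium is pure and linearly matched. Consequently, some linear profile $\phi^*$ satisfies
\[
V_P(\phi^*)=V^*_{\LIN}\ge V_P(w)\qquad\text{for all }w.
\]
\end{theorem}

We prove the theorem in five steps. The three lemmas are proved in Appendix~\ref{app:main}.

\paragraph{Step 1: From Concave Pay to Linear Contracts}
An agent whose pay is concave in mean output can be moved to a weakly cheaper linear contract. The following lemma adapts the supporting hyperplane argument of \citet{zuo2026} to nonlinear means. It does not require pay to be monotone.

\begin{lemma}[Linearization]\label{lem:linearize}
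Let $W$ be a minimum of finitely many affine functions, nonnegative on a box $\prod_j[0,M_j]$. For $b\in\A_i$ let $h(b)=(h_j(b_j))_j$, where each $h_j:[0,\bar a_{ij}]\to[0,M_j]$ is continuous, nondecreasing and concave. Then $W(h(b))-c_i(b)$ has a unique maximizer $b^*$ on $\A_i$. Moreover, there is $\phi\in\R^d_+$ such that $b^*$ maximizes $\ip{\phi}{h(b)}-c_i(b)$ and $\ip{\phi}{h(b^*)}\le W(h(b^*))$.
\end{lemma}

\begin{observation}\label{obs:affine}
Under affine contracts, every equilibrium is pure and linearly matched. The supremum $V^*_{\LIN}$ is attained. Neither statement needs \eqref{eq:product}.
\end{observation}
\begin{proof}
Apply Lemma~\ref{lem:linearize} with $W$ equal to agent $i$'s contract on $[0,1]^d$ and $h(b)=\E[f(b,a_{-i})]$, the expectation being over the others' strategies. This gives the first statement. Since $f$ is bounded away from zero, linear profiles outside a compact set are worse than paying nothing. The pairs $(\phi,a)$ with $\phi$ in that set and $a$ an equilibrium under $\phi$ form a compact set, on which the principal's payoff is continuous.
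\end{proof}

\paragraph{Step 2: The Conditional Concave Envelope}
Nature will use only outputs in $\{0,1\}^d$. Write $\circ$ for the coordinatewise product. For a random vector $\eta\in\{0,1\}^d$ and $0\le y\le\E\eta$, define
\begin{equation}\label{eq:envelope}
W_i(y;\eta)=\max\big\{\E[w_i(\xi\circ\eta)]:\ \xi\in\{0,1\}^d\text{ independent of }\eta,\ \E[\xi\circ\eta]=y\big\}.
\end{equation}
This is the most that agent $i$ can be paid at mean output $y$ if he designs one factor of the signal and takes the other as given. It is the value of a linear program in the law of $\xi$, with right-hand side $y$. So $W_i(\cdot\,;\eta)$ is nonnegative and is a minimum of finitely many affine functions. For $\eta\equiv(1,\dots,1)$ it is the ordinary concave envelope $\wbar_i$ of $w_i$ restricted to $\{0,1\}^d$.

\paragraph{Step 3: Self-Inducing Profiles}
We look for one signal distribution that lies on every agent's conditional envelope.

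\begin{definition}[Self-Inducing Profile]\label{def:self}
A profile $a$ is \emph{self-inducing} if there are independent random vectors $\xi_0,\xi_1,\dots,\xi_n\in\{0,1\}^d$ with the following properties. Let $x$ be their product, and let $\eta_i$ be the product of all of them except $\xi_i$. For every agent $i$,
\begin{enumerate}[label=(\roman*)]
\item $\E x=f(a)$ and $\E\eta_{ij}=M_{ij}(a_{-i})$ for all $j$;
\item $\E[w_i(x)]-c_i(a_i)=\max_{b\in\A_i}\big\{W_i(f(b,a_{-i});\eta_i)-c_i(b)\big\}$.
\end{enumerate}
\end{definition}

By (i), any deviation of agent $i$ can be absorbed by his own factor. Also by (i), $\E[w_i(x)]\le W_i(f(a);\eta_i)$. Condition (ii) therefore says that equality holds here and that $a_i$ attains the maximum.

\begin{lemma}[Existence of a Self-Inducing Profile]\label{lem:exist}
If all $f_j$ are positive and \eqref{eq:product} holds, every contract profile has a self-inducing profile.
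\end{lemma}

Agent $i$'s factor must have mean $f_j/M_{ij}$ on task $j$. The residual factor $\xi_0$ must then have mean $r_j(a)$, and \eqref{eq:product} says that this number is a probability. This is the only use of the product condition.

\paragraph{Step 4: Constructing Nature's Distribution}
A self-inducing profile can be made the only equilibrium.

\begin{lemma}[Distribution for a Self-Inducing Profile]\label{lem:dist}
Let $a^\sharp$ be self-inducing, with signal $x$. Suppose some $w_i$ does not agree with an affine function on $\{0,1\}^d$. Then there is a compatible $F$ such that $F(a^\sharp)$ is the law of $x$ and $a^\sharp$ is the unique equilibrium, pure or mixed.
\end{lemma}

After a unilateral deviation, nature changes only the deviator's factor. This makes $a^\sharp$ a strict equilibrium. At all other profiles nature reads an integer from each effort vector and favors the agent whose integer is largest.

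\paragraph{Step 5: Completing the Proof}
If every $w_i$ is affine on $\{0,1\}^d$, take $F(a)=\Ber(f(a))$ and apply Observation~\ref{obs:affine}. Otherwise take $a^\sharp$ from Lemma~\ref{lem:exist} and $F$ from Lemma~\ref{lem:dist}. For each $i$, apply Lemma~\ref{lem:linearize} with $W=W_i(\cdot\,;\eta_i)$ and $h=f(\cdot,a^\sharp_{-i})$. It gives a linear contract $\phi_i$ under which $a_i^\sharp$ is a best response to $a^\sharp_{-i}$, with
\[
\ip{\phi_i}{f(a^\sharp)}\le W_i(f(a^\sharp);\eta_i)=\E_{F(a^\sharp)}[w_i].
\]
So $a^\sharp$ is linearly matched. In both cases $V_P(w)\le V_P(w;F)\le V^*_{\LIN}$, and the last value is attained. \qed

\begin{remark}[Equilibrium Selection]
The mapping in Lemma~\ref{lem:dist} is discontinuous in effort, which the model allows, as does that of \citet{zuo2026}. The integer game serves only to take away the principal's choice among equilibria. If she is evaluated at her worst equilibrium instead, the bound $V^*_{\LIN}$ follows without it. The profile $\phi^*$ is optimal under that criterion too, provided that it has a unique equilibrium.
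\end{remark}

\begin{remark}[Means on the Boundary]
If an agent is essential, mean output vanishes when he exerts no effort. Proposition~\ref{prop:boundary} in Appendix~\ref{app:boundary} allows log-supermodular means to take the values $0$ and $1$, and proves the corresponding result for pure equilibria.
\end{remark}

\section{Beyond Log-Supermodular Production}
\label{sec:beyond}

A nonlinear contract fails against one agent because nature can concentrate bad results in events where limited liability protects him. In a team, nature must do this for many agents with a limited supply of bad results. We now show how the principal can exploit that limit. The guarantees in this section hold in every equilibrium, so they do not depend on the selection rule. By Observation~\ref{obs:affine}, a contract profile that beats $V^*_{\LIN}$ beats all affine profiles.

\subsection{Redundant Efforts: Tournaments Approach the First Best}

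Let $m\ge100$ and $\eps=e^{-m/16}$. There are $m$ roles, and role $\ell$ is held by two rivals, $(\ell,+1)$ and $(\ell,-1)$. For each $j\in\{\pm1\}^m$ there is a task, staffed by the agents $(\ell,j_\ell)$. Thus $n=2m$ and $d=2^m$. The agent in role $\ell$ on task $j$ exerts $e_{\ell j}\in[0,1]$ at cost $e_{\ell j}^2/2$, and costs add across tasks. Set
\[
\pi_j=\prod_{\ell=1}^m(1-e_{\ell j}),\qquad f_j=1-\eps^2-\eps\pi_j,\qquad u=\frac1{2\eps}\sum_j(1-\pi_j).
\]
Each task carries a small avoidable risk, which any member of its team can remove. The principal's benefit is proportional to the increase in expected output over zero effort.

Let $D_\ell=\sum_j j_\ell x_j$ be the difference between the total outputs of the two rivals in role $\ell$. The \emph{pairwise tournament} pays $\eps^{-2}(\pm D_\ell)^+$ to agent $(\ell,\pm1)$.

\begin{theorem}[Total Loss from Linearity]\label{thm:tournament}
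In this team $V^*_{\LIN}=0<V^*_{\FB}$. Under every compatible $F$ and in every equilibrium, the pairwise tournament gives the principal at least
\[
\big(1-(5m+3)e^{-m/16}\big)\,V^*_{\FB}.
\]
\end{theorem}

\begin{proof}
Marginal products are at most $\eps$, so a linear contract that induces $e_{\ell j}$ has rate at least $e_{\ell j}/\eps$ on task $j$. Since $f_j\ge1/2$, the expected payments on task $j$ are at least $\frac1{2\eps}\sum_\ell e_{\ell j}\ge\frac1{2\eps}(1-\pi_j)$. Hence $V^*_{\LIN}=0$. Letting one agent work fully on each task shows that $V^*_{\FB}>0$, and clearly $V^*_{\FB}\le d/(2\eps)$.

Fix $F$ and an equilibrium of the tournament. Let $\Pi$ be the expected total payment divided by $d$, and let $\bar\pi=\frac1d\sum_j\E\pi_j$. An agent can exert full effort on all his tasks at cost $d/4$. His expected lead is then $\eps\sum_j\E\pi_j$, where the sum runs over his rival's tasks. His equilibrium pay is at least his utility from this deviation. Summing over all agents,
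\begin{equation}\label{eq:lower}
\Pi\ge \frac{m\bar\pi}{\eps}-\frac m2 .
\end{equation}

For an upper bound, fix a realized signal and put $z_j=1-x_j$. Then $D_\ell=-\sum_j j_\ell z_j$. So $\sum_\ell|D_\ell|=\sum_jz_jS(j)$, where $S(j)=\sum_\ell\varsigma_\ell j_\ell$ for suitable signs $\varsigma_\ell$. By Hoeffding's inequality, $S(j)>m/2$ for at most a fraction $e^{-m/8}=\eps^2$ of the tasks. As $S(j)\le m$,
\[
\frac1d\sum_\ell|D_\ell|\le\frac m2\Big(\frac1d\sum_jz_j+\eps^2\Big).
\]
Taking expectations gives $\Pi\le m+m\bar\pi/(2\eps)$. With \eqref{eq:lower}, this yields $\bar\pi\le3\eps$ and $\Pi\le5m/2$. The principal's payoff is at least $\frac d{2\eps}(1-3\eps-5m\eps)$, and the bracket is positive for $m\ge100$.
\end{proof}

\subsection{Characterization of Production Functions}

Call $g$ a \emph{smooth production function} if it is a positive $C^2$ function on an open box, has positive partial derivatives, and is concave in each argument. An instance of our model is \emph{built from $g$} if each $f_j$ is a constant multiple of the restriction of $g$ to a compact sub-box. Some inputs may be held fixed. Each remaining input of a task is supplied by a different agent, whose effort is measured from the lower end of its range.

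\begin{theorem}[Characterization]\label{thm:converse}
For a smooth production function $g$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $g$ is log-supermodular.
\item In every instance built from $g$, a linear profile maximizes $V_P$.
\end{enumerate}
If (a) fails, then (b) fails in an instance with identical tasks, two agents per task, costs that add across tasks, and $u$ proportional to expected total output. In that instance, one contract profile exceeds $V^*_{\LIN}$ by a fixed positive amount under every compatible $F$ and in every equilibrium.
\end{theorem}

Theorem~\ref{thm:main} shows that (a) implies (b). The converse is proved in Appendix~\ref{app:converse}. The tasks there form a square grid, with one agent for each row and one for each column. Each agent holds an \emph{indexed option}: a call on the output of his own tasks, with a strike that rises with the output of the whole firm.

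For intuition, suppose nature wants the agents to accept an average shortfall $q$ in output. It does best by making each row and each column fail entirely with probability about $q/2$. Where a failed row meets a failed column, one failure protects two agents, which saves nature about $q^2/4$. Complementarity saves it a further $\tau q^2/4$, where $\tau=g\,\partial_1\partial_2g/(\partial_1g\,\partial_2g)$. To hold the principal to her linear payoff, nature needs to save $q^2/2$. It falls short when $\tau<1$, which is the condition $\partial_1\partial_2\log g<0$.

\begin{cor}[CES Production]
Let $g(y)=(\sum_\ell\beta_\ell y_\ell^p)^{k/p}$ on the positive orthant, with at least two inputs, positive weights summing to one, $p\le1$ and $0<k\le1$. Read $p=0$ as Cobb--Douglas. Linear contracts are max-min optimal in every instance built from $g$ if and only if $p\le0$.
\end{cor}
\begin{proof}
The cross partial derivatives of $\log g$ have the sign of $-p$.
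\end{proof}

For $0<p<k$ this function is strictly supermodular, so supermodularity does not suffice.

\begin{remark}[The Role of the Upper Bound]
Theorem~\ref{thm:converse} classifies production functions, and a particular instance can satisfy \eqref{eq:product} without log-supermodularity. Suppose each $f_j$ is supermodular, for example additive, with values in $[1/3,2/3]$. Then $\sum_i(M_{ij}-f_j)\le2/3-f_j$, and so $r_j\le f_j\exp(2/(3f_j)-1)\le e/3<1$. Linear contracts are then optimal for any number of agents and tasks.
\end{remark}

\section{Conclusion}

With bounded outputs and known means, the distributional case for linear contracts extends to all teams built from a smooth production function exactly when that function is log-supermodular. Under this condition nature can concavify the pay of all agents at once. Without it, the principal can profit from comparing agents although she knows nothing about correlations, and the gain can be nearly the whole surplus. We have not identified the optimal contracts in that case. We also leave open whether Theorem~\ref{thm:main} holds when the principal selects the equilibrium and nature's mapping must be continuous.

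\appendix

\section{Proofs for Section~\ref{sec:robust}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:linearize}]
Take $b\ne b'$ in $\A_i$ and $\lambda\in(0,1)$. In each coordinate,
\[
h(0)\le\lambda h(b)+(1-\lambda)h(b')\le h(\lambda b+(1-\lambda)b').
\]
By the intermediate value theorem, some $b''$ with $0\le b''\le\lambda b+(1-\lambda)b'$ satisfies $h(b'')=\lambda h(b)+(1-\lambda)h(b')$. It lies in $\A_i$, and $c_i(b'')<\lambda c_i(b)+(1-\lambda)c_i(b')$. A maximizer $b^*$ exists by compactness, and concavity of $W$ now shows that it is unique. The same construction shows that the compact set
\[
C=\{(h(b),z):b\in\A_i,\ c_i(b)\le z\le\max c_i\}
\]
is convex.

Let $\Psi$ be the convex hull of the affine functions that define $W$. Apply the minimax theorem to $\psi(y)-z$ on $\Psi\times C$. It gives an affine $\psi\ge W$ with
\[
\max_b\{\psi(h(b))-c_i(b)\}=W(h(b^*))-c_i(b^*).
\]
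So $b^*$ attains the maximum on the left, and $\psi(h(b^*))=W(h(b^*))$.

Let $\psi_j$ be the slopes of $\psi$. Put $J=\{j:\psi_j\le0\}$ and $\phi_j=\max\{\psi_j,0\}$. Under both $\psi$ and $\phi$, every optimal action has zero effort on $J$, because cost is strictly increasing. For actions with zero effort on $J$,
\[
\psi(h(b))-\ip{\phi}{h(b)}=\psi(y^0),
\]
where $y^0_j=h_j(0)$ for $j\in J$ and $y^0_j=0$ otherwise. This constant is at least $W(y^0)\ge0$. Hence $b^*$ is optimal under $\phi$ as well, and $\ip\phi{h(b^*)}\le\psi(h(b^*))=W(h(b^*))$.
\end{proof}

We use the following coupling twice. Given a random $\xi\in\{0,1\}^d$ and $y\in[0,1]^d$, there is a random $\xi'\in\{0,1\}^d$ with
\begin{equation}\label{eq:adjust}
\E\xi'=y,\qquad\Pr[\xi'_j\ne\xi_j]=|y_j-\E\xi_j|\quad\text{for all }j.
\end{equation}
To obtain it, flip each coordinate with a suitable probability, and only in the direction of its target mean.

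\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $h_{ij}(b,a_{-i})=f_j(b,a_{-i})/M_{ij}(a_{-i})\in(0,1]$. This function is continuous. It depends on $b$ only through $b_j$, in which it is nondecreasing and concave.

We define a correspondence on the compact convex set $\prod_i\big(\A_i\times\Delta(\{0,1\}^d)\big)$. Given a point $(a_i,\nu_i)_i$, draw independent vectors $\xi_i\sim\nu_i$ and $\xi_0\sim\Ber(r(a))$. The latter is well defined by \eqref{eq:product}. Form $\eta_i$ as in Definition~\ref{def:self}. The $i$th component of the correspondence is the set of solutions $(b,\nu)$ of
\begin{equation}\label{eq:aux}
\max_{b,\,\nu}\ \E[w_i(\xi\circ\eta_i)]-c_i(b)\qquad\text{subject to}\qquad\E\xi=h_i(b,a_{-i}),
\end{equation}
where $\xi\sim\nu$ is independent of $\eta_i$.

The objective is jointly continuous. The feasible set is nonempty and compact and has a closed graph. It is lower hemicontinuous in $a_{-i}$, since we can keep $b$ fixed and adjust $\nu$ by \eqref{eq:adjust}. By Berge's theorem, the solution set is nonempty, compact and upper hemicontinuous.

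It is also convex. Maximizing over $\nu$ first leaves $W(h_i(b,a_{-i}))-c_i(b)$, where $W$ is the concave envelope on $[0,1]^d$ of the function $v\mapsto\E[w_i(v\circ\eta_i)]$ on $\{0,1\}^d$. By Lemma~\ref{lem:linearize} the optimal $b$ is unique. Given $b$, the optimal $\nu$ are the solutions of a linear program.

Kakutani's theorem now gives a fixed point. There $\E\xi_{ij}=h_{ij}(a)$ for every agent $i$. By independence,
\[
\E x_j=r_j(a)\prod_ih_{ij}(a)=f_j(a),\qquad\E\eta_{ij}=\frac{f_j(a)}{h_{ij}(a)}=M_{ij}(a_{-i}).
\]
This is (i). The constraint in \eqref{eq:aux} is then equivalent to $\E[\xi\circ\eta_i]=f(b,a_{-i})$. So optimality of $(a_i,\nu_i)$ is (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Call a profile \emph{near} if it differs from $a^\sharp$ in at most one agent's action, and \emph{far} otherwise. Whenever we need a maximizing law below, we take the lexicographically first one, so that $F$ is Borel.

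\medskip\noindent\textit{Near profiles.}
Let $F(a^\sharp)$ be the law of $x$. For $b\ne a_i^\sharp$, let $F(b,a^\sharp_{-i})$ be the law of $\xi\circ\eta_i$, where $\xi$ attains $W_i(f(b,a^\sharp_{-i});\eta_i)$. Against $a^\sharp_{-i}$, agent $i$'s expected pay is then $W_i(f(b,a^\sharp_{-i});\eta_i)$ for every $b$, including $b=a^\sharp_i$. This is continuous in $b$. By Definition~\ref{def:self} and Lemma~\ref{lem:linearize}, $a_i^\sharp$ is his unique best response. So $a^\sharp$ is an equilibrium.

\medskip\noindent\textit{Far profiles.}
The set $\A_i$ has no isolated points. Choose a dense sequence of distinct points in $\A_i\setminus\{a_i^\sharp\}$. Give its $k$th point the label $k$, and give every other action the label $1$. At a far profile $a$, let $k$ be the largest label and $i$ the first agent who has it. Set
\[
F(a)=\Big(1-\frac1k\Big)G+\frac1k\Ber(f(a)),
\]
where $G$ is a law on $\{0,1\}^d$ with mean $f(a)$ that attains $\wbar_i(f(a))$. The mapping $F$ is compatible.

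\medskip\noindent\textit{Uniqueness.}
Say $w_1$ is not affine on $\{0,1\}^d$, and let $p(a)=\E_{F(a)}[w_1]$. Then $p(a)\le\wbar_1(f(a))$ for all $a$. For $y\in(0,1)^d$ we have $\E_{\Ber(y)}[w_1]<\wbar_1(y)$. Otherwise an affine majorant of $\wbar_1$ that touches it at $y$ would equal $w_1$ on the support of $\Ber(y)$, which is all of $\{0,1\}^d$. Hence $p(a)<\wbar_1(f(a))$ at every far profile.

Fix $b\in\A_1$. Choose $b^t\to b$ from the dense sequence, with labels tending to infinity. For each $a_{-1}$,
\begin{equation}\label{eq:limit}
\tilde p(b,a_{-1}):=\lim_{t\to\infty}p(b^t,a_{-1})=
\begin{cases}
p(b,a_{-1})&\text{if }a_{-1}=a^\sharp_{-1},\\
\wbar_1(f(b,a_{-1}))&\text{otherwise.}
\end{cases}
\end{equation}
Thus $\tilde p\ge p$ everywhere, with strict inequality at far profiles.

Let $\sigma$ be an equilibrium. No $b^t$ is a profitable deviation. By bounded convergence, agent $1$'s equilibrium utility is at least $\E_{\sigma_{-1}}[\tilde p(b,a_{-1})]-c_1(b)$. Integrating over $b\sim\sigma_1$ gives $\E_\sigma p\ge\E_\sigma\tilde p$. So far profiles have probability zero. Since $\sigma$ is a product measure, at most one agent departs from $a^\sharp$ with positive probability. Such an agent would face $a^\sharp_{-i}$, to which $a_i^\sharp$ is the unique best response. Hence $\sigma$ is the point mass at $a^\sharp$.
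\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

Suppose $g$ is not log-supermodular. After relabeling inputs, $\partial_1\partial_2\log g(y^*)<0$ at some point $y^*$. Fix all other inputs at their values in $y^*$, and rescale so that $g(y^*)=1$. For $(y_1,y_2)\le(y_1^*,y_2^*)$ close to $y^*$, define
\[
s=1-g(y_1,y_2^*),\qquad t=1-g(y_1^*,y_2),\qquad q=1-g(y_1,y_2),\qquad o=s+t-q.
\]
Here $s$ and $t$ are the shortfalls in output that each input would cause alone, and $q\ge\max\{s,t\}$ is the shortfall they cause together.

The pair $(s,t)$ is a $C^2$ coordinate system near $y^*$. The function $o$ vanishes on both axes, and
\[
\partial_s\partial_to(0,0)=\frac{\partial_1\partial_2g(y^*)}{\partial_1g(y^*)\,\partial_2g(y^*)}<1.
\]
So there are constants $\tau\in[0,1)$ and $T$ such that, for all small $s,t\ge0$,
\begin{equation}\label{eq:overlap}
o\le\tau st,\qquad|o|\le Tst.
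\end{equation}
Below, $\eps>0$ is sufficiently small. Constants in $O(\cdot)$ depend only on $g$, $y^*$, $\tau$ and $T$.

\subsection{The Instance and the Linear Benchmark}

Set
\[
\omega=\eps^4,\qquad\alpha=1/\omega,\qquad\zeta=\omega^2,\qquad\gamma=2\omega,\qquad\rho=\eps^3,\qquad R=4\eps,\qquad N=\lceil\eps^{-21}\rceil.
\]
There are $N$ row agents $i$, $N$ column agents $k$, and a task for every pair $(i,k)$. On each task the row agent chooses $y_1$, in the range where $s\in[0,\rho]$. The column agent chooses $y_2$, in the range where $t\in[0,\rho]$. Mean output is $(1-1/N)(1-q)\in(0,1)$, and the principal's benefit from the task is $R(1-q)$.

Input $y_\ell$ costs $\gamma\hat c_\ell(y_\ell)$, less the same expression at the lower end of the range, where
\[
\hat c_\ell(y_\ell)=\partial_\ell g(y^*)\exp(y_\ell-y_\ell^*).
\]
Costs add across tasks. Raising $y_1$ to $y_1^*$ costs at most $\gamma\,\partial_1g(y^*)(y_1^*-y_1)$, which is at most $\gamma s$ because $g$ is concave in $y_1$. Likewise, raising $y_2$ to $y_2^*$ costs at most $\gamma t$.

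\begin{lemma}\label{lem:benchmark}
$V^*_{\LIN}\le N^2(R-2\gamma)$.
\end{lemma}
\begin{proof}
Under linear contracts, equilibria are pure and the principal's payoff is a sum over tasks. If an input of a task is at the lower end of its range, then $q\ge\rho$, and the task yields at most $R(1-\rho)=R-2\gamma$.

Otherwise, neither agent gains from lowering his input slightly. The supplier of input $\ell$ then receives at least $\gamma\,g\,\hat c_\ell'/\partial_\ell g$ in expectation on this task. The ratio $g\,\hat c_\ell'/\partial_\ell g$ is $C^1$ and equals $1$ at $y^*$, so it is at least $1-O(q)$. The task yields at most $R(1-q)-2\gamma+O(\gamma q)$. This is at most $R-2\gamma$, since $\gamma/R=\eps^3/2$.
\end{proof}

\subsection{The Indexed Options}

Let $z_{ik}=1-x_{ik}$. Write $Z$ for the average of $z$ over all tasks, $Z_i$ for its average over row $i$, and $Z'_k$ for its average over column $k$. Put $H=\omega+\alpha Z$. The contracts are
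\[
w_i=N(H-Z_i)^+,\qquad w'_k=N(H-Z'_k)^+.
\]
Let $S_i=(Z_i-H)^+$, so that $w_i/N=H-Z_i+S_i$. The term $S_i$ is what limited liability is worth to agent $i$. Define $S_k'$ in the same way.

Fix any compatible $F$ and any equilibrium. Expectations are over both actions and signal, and $\avg$ without a subscript is the average over tasks. Let $s_{ik},t_{ik},q_{ik},o_{ik}$ be the expected values of $s,t,q,o$ on task $(i,k)$, and let $\bar q=\avg q_{ik}$. The two agents on a task randomize independently, so \eqref{eq:overlap} holds for these expected values too.

We have $q_{ik}\le\E z_{ik}\le q_{ik}+1/N$. From now on we replace $z_{ik}$ by $z_{ik}\,q_{ik}/\E z_{ik}\in[0,1]$ in all the random variables above, so that
\[
\E z_{ik}=q_{ik}.
\]
This changes each of $\E w_i/N$ and $\E w'_k/N$ by at most $(\alpha+1)/N$.

Row agent $i$ can deviate to $s=0$ on all his tasks. This lowers $q_{ik}$ by $s_{ik}-o_{ik}\in[0,1]$ and lowers $\bar q$ by at most $1/N$. It raises his expected cost by at most $\gamma\sum_ks_{ik}$. Dropping the positive part in his contract, his expected pay per task after the deviation is at least
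\[
\omega+\alpha\bar q-\avg_kq_{ik}+\avg_k(s_{ik}-o_{ik})-\frac{\alpha+1}N.
\]
His true equilibrium pay per task is at most $\omega+\alpha\bar q-\avg_kq_{ik}+\E S_i+(\alpha+1)/N$. The deviation is not profitable, so
\begin{equation}\label{eq:ic}
\lambda_i:=\E S_i-\avg_k\big[(1-\gamma)s_{ik}-o_{ik}\big]+\delta\ \ge\ 0,\qquad\text{where }\delta:=\frac{4\alpha}N=O(\eps\zeta^2).
\end{equation}
Define $\lambda_k'\ge0$ for columns in the same way, with $t$ in place of $s$. These are the only incentive constraints that we use.

\begin{lemma}\label{lem:shortfall}
For every signal, $\avg_iS_i+\avg_kS_k'\le Z$. Moreover, $\bar q\le\zeta(1+\kappa\omega)$, where $\kappa=\frac{1+\tau}4+O(\eps)$.
\end{lemma}

We first derive the theorem from this lemma. By its first part, the true expected payment per task is at most
\[
2\,\E H-2\bar q+\bar q+\delta=2\omega+(2\alpha-1)\bar q+\delta.
\]
By its second part, and since $\alpha\zeta=\omega$ and $R\le1$, the principal's payoff per task is at least
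\begin{align*}
R-2\omega-(2\alpha-1+R)\,\zeta(1+\kappa\omega)-\delta
&\ge R-4\omega+(1-R-2\kappa)\zeta-\delta\\
&=R-2\gamma+\Big(\frac{1-\tau}2-O(\eps)\Big)\zeta.
\end{align*}
For small $\eps$ this exceeds $R-2\gamma$ by at least $(1-\tau)\zeta/4$, whatever $F$ and the equilibrium are. Together with Lemma~\ref{lem:benchmark}, this proves Theorem~\ref{thm:converse}.

\subsection{Proof of Lemma~\ref{lem:shortfall}}

\paragraph{Step 1: Inequalities for a fixed signal.}
Let $I=\{i:Z_i>H\}$ and $K=\{k:Z_k'>H\}$ be the sets of agents protected by limited liability. Let $\chi_{ik}=\one\{i\in I\}+\one\{k\in K\}$, and put
\[
B=\avg\chi_{ik},\qquad Y=\avg z_{ik}\chi_{ik},\qquad U=\avg z_{ik}\one\{\chi_{ik}\ge1\}.
\]
So $U$ measures the failures on protected agents' tasks, and $Y$ counts each such failure once for every protected agent on the task. The definitions give
\begin{equation}\label{eq:basic}
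U\le Z,\qquad U\le Y\le\min\{2U,B\},\qquad Y-U\le\frac{|I||K|}{N^2}\le\frac{B^2}4,
\end{equation}
and $\avg_iS_i+\avg_kS'_k=Y-HB\ge0$. Hence $B\le2Z/H$. Since $H\ge\alpha Z$ and $H^2\ge4\omega\alpha Z=4Z$,
\begin{equation}\label{eq:B}
B\le\min\{2\omega,H/2\}.
\end{equation}
It follows that $Y-HB\le Z+B^2/4-HB\le Z$. This is the first claim of the lemma.

By \eqref{eq:basic} and \eqref{eq:B}, we also have $B^2-Y^2\le H(B-Y)$ and $Y^2-U^2\le\omega B^2$. Therefore
\begin{equation}\label{eq:Bsquare}
(1-\omega)B^2\le U^2+H(B-Y).
\end{equation}

\paragraph{Step 2: Summing the incentive constraints.}
Define the nonnegative numbers
\begin{gather*}
\Lambda=\avg_i\lambda_i+\avg_k\lambda_k',\qquad \cW=\Lambda+\E[H(B-Y)]+\E[Z-U],\\
\cV=\alpha\,\E[(U-\zeta)^2],\qquad Q=\tfrac14\E[B^2],\qquad P=\avg s_{ik}t_{ik}.
\end{gather*}
Each of the three terms of $\cW$ is nonnegative. Let $\theta_{ik}=\E[z_{ik}\one\{i\in I\}]$ and $\theta'_{ik}=\E[z_{ik}\one\{k\in K\}]$. We have $S_i=(Z_i-H)\one\{i\in I\}$ and $H-\gamma=\alpha(Z-\zeta)$. So the definition of $\lambda_i$ in \eqref{eq:ic} can be rewritten as
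\begin{equation}\label{eq:row}
(1-\gamma)\avg_k(\theta_{ik}-s_{ik})=\lambda_i-\avg_ko_{ik}-\delta+\E\Big[\big(H(1-Z_i)+\alpha(Z-\zeta)Z_i\big)\one\{i\in I\}\Big].
\end{equation}
The same identity holds for columns, with $\theta'$ and $t$.

Average \eqref{eq:row} over rows, average its counterpart over columns, and add. The left side becomes $(1-\gamma)(\E Y-\E Z-\avg o_{ik})$. Rearranging,
\[
\Lambda+\E[H(B-Y)]+(1-\gamma)\E[Z-U]+\alpha\E[(Z-\zeta)Y]
=(1-\gamma)\E[Y-U]+(1+\gamma)\avg o_{ik}+2\delta.
\]
By \eqref{eq:basic},
\[
(Z-\zeta)Y\ge(U-\zeta)Y\ge(U-\zeta)^2+\zeta(U-\zeta)-\zeta(Y-U).
\]
Now use $\alpha\zeta=\omega\le\gamma$, $\E[Y-U]\le Q$ and $\avg o_{ik}\le\tau P$. We obtain
\begin{equation}\label{eq:master}
(1-\gamma)\cW+\cV+\omega(\E U-\zeta)\le Q+(1+\gamma)\tau P+2\delta.
\end{equation}

\paragraph{Step 3: Bounding $Q$.}
Write $\Sigma=\zeta^2+\cW+\cV$. Since $U^2\le(1+\eps)\zeta^2+(1+1/\eps)(U-\zeta)^2$ and $\alpha=\eps^{-4}$,
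\begin{equation}\label{eq:Usquare}
\E[U^2]\le\zeta^2+O(\eps)\Sigma.
\end{equation}
With \eqref{eq:Bsquare}, this gives
\begin{equation}\label{eq:Q}
Q\le\tfrac14(\zeta^2+\cW)+O(\eps)\Sigma.
\end{equation}

\paragraph{Step 4: Bounding $P$.}
This step shows that row and column agents cannot concentrate their shortfalls on the same tasks. We use an elementary inequality. If $s,t\in[0,\rho]$, $0\le\theta\le p\le3\rho$ and $0\le\theta'\le p'\le3\rho$, then
\begin{equation}\label{eq:cell}
st\le pp'+p(\theta-s)+p'(\theta'-t)+4\rho\,(s+t-\theta-\theta')^+.
\end{equation}
Indeed, for any $s,t\ge0$ with $s+t=\theta+\theta'$, the right side minus the left side equals
\[
s(p'-\theta')+t(p-\theta)+(p-\theta)(p'-\theta')+(s-\theta)^2\ge0.
\]
The function $st+ps+p't$ is nondecreasing in $s,t\ge0$, and its slopes on $[0,\rho]^2$ are at most $4\rho$. The general case follows by raising $s$, or lowering $s$ and $t$, until $s+t=\theta+\theta'$.

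Apply \eqref{eq:cell} to each task, with $p_i=\min\{\Pr[i\in I],3\rho\}$ and $p'_k=\min\{\Pr[k\in K],3\rho\}$. This is allowed because $\theta_{ik},\theta'_{ik}\le q_{ik}\le2\rho+T\rho^2\le3\rho$. We average over tasks and bound the terms on the right in turn.
\begin{itemize}
\item The first term averages to at most $(\E|I|/N)(\E|K|/N)\le(\E B)^2/4\le Q$.

\item In the second and third terms, $p_i$ does not depend on $k$, and $p'_k$ does not depend on $i$. By \eqref{eq:row} and its counterpart, they average to at most
\[
\frac{3\rho}{1-\gamma}\Big(\cW+2TP+\alpha\,\E\big[|Z-\zeta|\,Y\big]\Big).
\]
Since $\alpha Y\le\alpha B\le2$ and $Y\le2U$,
\[
\alpha|Z-\zeta|\,Y\le2(Z-U)+2\alpha U|U-\zeta|\le2(Z-U)+\sqrt\alpha\,\big(U^2+\alpha(U-\zeta)^2\big).
\]
As $\rho\sqrt\alpha=\eps$, these two terms contribute at most $O(\eps)(P+\cW+\cV+\E[U^2])$.

\item In the last term,
\[
s_{ik}+t_{ik}-\theta_{ik}-\theta'_{ik}=o_{ik}+\E[z_{ik}(1-\chi_{ik})]\le|o_{ik}|+\E[z_{ik}\one\{\chi_{ik}=0\}].
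\]
So it averages to at most $4\rho\,(TP+\E[Z-U])\le4\rho\,(TP+\cW)$.
\end{itemize}
With \eqref{eq:Usquare}, these bounds give $P\le Q+O(\eps)(P+\Sigma)$. By \eqref{eq:Q},
\begin{equation}\label{eq:P}
P\le\tfrac14(\zeta^2+\cW)+O(\eps)\Sigma.
\end{equation}

\paragraph{Step 5: Conclusion.}
Substitute \eqref{eq:Q} and \eqref{eq:P} into \eqref{eq:master}:
\[
\cW+\cV+\omega(\E U-\zeta)\le\frac{1+\tau}4(\zeta^2+\cW)+O(\eps)(\zeta^2+\cW+\cV).
\]
Since $(1+\tau)/4<1/2$, for small $\eps$ this implies $\cW/3+\omega(\E U-\zeta)\le\kappa\zeta^2$, with $\kappa=\frac{1+\tau}4+O(\eps)$. Finally, $\cW/3\ge\omega\,\E[Z-U]$ and $\E Z=\bar q$. So $\omega(\bar q-\zeta)\le\kappa\zeta^2$, which is $\bar q\le\zeta(1+\kappa\omega)$. \qed

\section{Means on the Boundary}
\label{app:boundary}

\begin{proposition}\label{prop:boundary}
In the model of Section~\ref{sec:model}, allow each $f_j$ to take values in $[0,1]$, and suppose each is log-supermodular. For every $w$ there is a compatible $F$ under which a pure equilibrium exists and every pure equilibrium is linearly matched.
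\end{proposition}

\begin{proof}
The function $W_i(y;\eta)$ is jointly continuous in $y$ and the law of $\eta$, on the domain $0\le y\le\E\eta$. To see this, let $\xi$ attain $W_i(y;\eta)$, and let the law of $\eta'$ be at total variation distance $\Delta$ from that of $\eta$. Replacing $\eta$ by $\eta'$ changes the law of $\xi\circ\eta$ by at most $\Delta$. For $0\le y'\le\E\eta'$, use \eqref{eq:adjust} to adjust $\xi$ so that $\xi\circ\eta'$ has mean $y'$. This changes the product with probability at most $\|y-y'\|_1+d\Delta$. By symmetry,
\[
|W_i(y;\eta)-W_i(y';\eta')|\le\big(\|y-y'\|_1+(d+1)\Delta\big)\sup w_i.
\]

For $\eps\in(0,1)$, let $f_j^\eps(a)=f_j((1-\eps)a+\eps\bar a)$, or $f_j^\eps\equiv\eps$ if $f_j\equiv0$. These functions are nondecreasing, concave in each argument, log-supermodular and at most $1$. They are positive, because concavity in each argument gives $f_j(\eps\bar a)\ge\eps^nf_j(\bar a)$. They converge uniformly to $f_j$. Lemma~\ref{lem:exist} gives a self-inducing profile for each $\eps$. Along a sequence $\eps\to0$, these profiles and the laws of their factors converge. By continuity of $W_i$, the limit $a^\sharp$ is self-inducing for $f$.

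Construct $F$ as in the proof of Lemma~\ref{lem:dist}; the construction makes sense for any $w$. The only near equilibrium is $a^\sharp$, and it is linearly matched as in Step~5 of Section~\ref{sec:robust}. Suppose a far profile $a$ is an equilibrium. The limit \eqref{eq:limit}, applied to any agent $i$, gives
\[
\E_{F(a)}[w_i]-c_i(a_i)\ge\wbar_i(f(b,a_{-i}))-c_i(b)\qquad\text{for all }b\in\A_i.
\]
Also $\E_{F(a)}[w_i]\le\wbar_i(f(a))$. So these two quantities are equal, and $a_i$ maximizes the right side of the display. Lemma~\ref{lem:linearize} with $W=\wbar_i$ and $h=f(\cdot,a_{-i})$ shows that $a$ is linearly matched.
\end{proof}

\end{document}
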